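\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\Keff}{K_{\mathrm{eff}}}

\title{\textbf{Paying for the Winner's Curse in Advance: A Sequential Borell--TIS Inequality for Gaussian Trials, Exact for Concave Boundaries at Small Levels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent anytime-valid rule for dose-ranging trials subtracts two terms from the largest observed effect: a path-dependent selection charge and the monitoring margin of a single comparison. We ask whether the charge can be fixed in advance at the ordinary fixed-sample winner's curse, with no change to the margin. For i.i.d.\ Gaussian outcome vectors we prove that it can, provided the boundary is concave and its one-arm crossing probability $\alpha$ is below a universal constant. The centered maximum of any number of arbitrarily correlated arms then crosses the boundary with probability at most $\alpha$. This is a time-uniform Borell--TIS inequality with no loss in the mean, the boundary or the level. It is tight for every size of the winner's curse, and some restriction on $\alpha$ is necessary. Our universal constant is extremely small, so we also prove two results for conventional levels. For every $\alpha<1/2$ and every look schedule, an explicit surcharge suffices; it is below $0.17$ standard errors at $\alpha=0.05$. When the covariance is known, Bonferroni's factor in the union of armwise e-processes can be replaced by the fixed-sample Dunnett factor. All the resulting bounds hold simultaneously over doses and time.
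\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The decision problem}
At each update a trial observes $K$ contrasts, for example the differences between $K$ doses and a shared control. The contrast vectors are i.i.d.\ Gaussian with mean $(\delta_1,\ldots,\delta_K)$ and covariance $\Sigma$. Our notation is as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\widehat\delta_{t,k}$ & sample mean of contrast $k$ after $t$ updates\\
$S_{t,k}=t(\widehat\delta_{t,k}-\delta_k)$ & cumulative noise of contrast $k$\\
$M_t=\max_kS_{t,k}$ & largest cumulative noise\\
$m=\E M_1$ & fixed-sample winner's curse, so that $\E M_t=m\sqrt t$\\
$\sigma^2=\max_k\Sigma_{kk}>0$ & largest variance of a single contrast\\
\bottomrule
\end{tabular}
\end{center}
We extend the noise to all $t>0$ by writing $S_{t,k}=a_k\cdot W_t$, where $W$ is a standard Brownian motion in $\R^d$ and $a_k\cdot a_l=\Sigma_{kl}$.

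De la Pe\~na, Lin, Alemayehu and de la Pe\~na \cite{source} declare that some dose exceeds a margin $\delta_0$ when
\begin{equation}\label{eq:source}
\max_k\widehat\delta_{t,k}\ge\delta_0+\frac{A_t}{t}+\frac{q_\alpha(\sigma^2t;\rho)}{t}.
\end{equation}
Here $q_\alpha$ is the half-normal mixture boundary for one arm, and $A_t$ is a predictable ledger of selection premiums \cite{premium}. The number of doses does not enter the monitoring margin. The ledger is random, however, and the conclusion proved in \cite{source} is global: no particular dose is certified.

When all effects are equal, $\E A_t=m\sqrt t$ \cite[Prop.~4.2]{source}. Can $A_t$ be replaced by this number? At a single look the corresponding statement is the Borell--TIS inequality \cite{borell75,tis}: the upper tail of $M_t-\E M_t$ is no heavier than that of one arm. We need the same comparison for the probability of ever crossing a boundary.

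\subsection{Statistical guarantee}
Let $B$ be a standard real Brownian motion, and put
\[
\alpha(b):=\Pr\{B_t>b(t)\text{ for some }t>0\}.
\]
Our main result, Theorem~\ref{thm:main}, provides a universal $\alpha_0>0$ such that every positive concave $b$ with $\alpha(b)\le\alpha_0$ satisfies
\begin{equation}\label{eq:main}
\Pr\{M_t>\E M_t+\sigma b(t)\text{ for some }t>0\}\le\alpha(b).
\end{equation}
The constant does not depend on $K$, $\Sigma$ or $b$. Concave boundaries include straight lines, their lower envelopes, and the mixture boundaries of \cite{howard21}.

Two facts make \eqref{eq:main} delicate. First, it is false at levels near one, even for straight lines (Proposition~\ref{prop:sharp}). Hence $\exp\{\lambda(M_t-\E M_t)-\lambda^2\sigma^2t/2\}$ is not in general an e-process, and Ville's inequality cannot be applied to it. Second, symmetrization points in the wrong direction. Among sets of a given Gaussian measure, a half-space is the one that an Ornstein--Uhlenbeck process is \emph{least} likely to leave \cite{borell85}. A maximum has a lighter tail than one arm, but it also forgets its past sooner. We must show that the first effect outweighs the second, even when both are arbitrarily small.

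The value of $\alpha_0$ given by the proof is far below the levels used in trials. Two further results cover those levels. Theorem~\ref{thm:all} allows every $\alpha<1/2$, every boundary and every look schedule, at an explicit cost of less than $0.17$ standard errors when $\alpha=0.05$. Theorem~\ref{thm:dunnett} uses a known covariance to improve the armwise union e-process at every look.

\subsection{Related work}

\paragraph{Time-uniform concentration.}
Howard et al.\ \cite{howard20,howard21} extend many Chernoff bounds to all times at no cost, whenever an exponential supermartingale is available. For convex functionals, Manole and Ramdas \cite{manole} combine a maximal inequality with a union bound over geometric epochs. This approach evaluates the expectation at the less favorable end of each epoch. Shorter epochs reduce that loss but enlarge the union bound, so the total excess grows with $m/\sigma$. Bounds specific to Hilbert norms appear in \cite{chugg,janz}. For independent Brownian coordinates, Harvey, Liaw and Portella \cite{hlp} obtain an anytime regret bound with the fixed-time leading term $\sqrt{2t\log K}$. We know of no earlier bound for general Gaussian maxima that retains both the exact mean and the exact one-arm crossing probability.

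\paragraph{Gaussian comparison and capacities.}
The closest classical result is the Chevet--Gordon inequality \cite{chevet,gordon}. It bounds the expected maximum over doses and looks by the sum of the two separate expected maxima, but it does not give the corresponding bound for quantiles. Dirichlet-form maximal inequalities \cite{kv} give dimension-free crossing bounds with constant-factor losses. Our energy argument is in the spirit of the variational principles for non-reversible capacities \cite{gl}. It also uses the covariance representation that underlies the density formula of Nourdin and Viens \cite{nv}.

\paragraph{Multiplicity and inference on winners.}
Dunnett's test \cite{dunnett} and its multi-stage versions \cite{magirr} use the correlation among contrasts at finitely many planned looks. Closed testing with averaged e-values \cite{hartog} allows continuous monitoring but does not use that correlation. Multivariate betting \cite{multibet} uses it to test a global null. At a fixed sample size, the zoom correction \cite{zrnic} adapts to the observed gaps between candidates, which our bounds do not.

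\section{The Gaussian deficit and the one-arm reference}\label{sec:prelim}

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let $z_\alpha=\bar\Phi^{-1}(\alpha)$, and let $Y$ denote a standard normal variable. For functions on $\R^d$, the symbols $\E$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $H^1$ refer to the standard Gaussian measure. We use three standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=2pt]
\item A convex $1$-Lipschitz function $\Psi$ of a standard Gaussian vector has the law of $T(Y)$, where $T$ is nondecreasing, convex and $1$-Lipschitz. The Lipschitz bound is Gaussian isoperimetry \cite{borell75}. Convexity is Ehrhard's theorem \cite{ehrhard} that $x\mapsto\Phi^{-1}(\Pr\{\Psi\le x\})$ is concave. By monotone limits, this concavity also holds for countable suprema of convex functions of a Gaussian process.
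\item If $f$ is $1$-Lipschitz, there is a vector field $J$ with $|J|\le1$ and
\begin{equation}\label{eq:stein}
\E[(f-\E f)v]=\E[J\cdot\nabla v]\qquad(v\in H^1).
\end{equation}
One takes $J=\int_0^\infty e^{-s}P_s\nabla f\,ds$, with $P_s$ the Ornstein--Uhlenbeck semigroup; see \cite{nv}.
\item The Poincar\'e inequality $\|v-\E v\|\le\|\nabla v\|$ holds for $v\in H^1$.
\end{enumerate}

\subsection{The deficit decreases with the level}
Let $f:\R^d\to\R$ be convex, $1$-Lipschitz and nonconstant. Define
\[
F:=f-\E f,\qquad \eta:=1-J\cdot\nabla f,\qquad \xi:=J-\nabla f .
\]
We call $\eta$ the deficit. It vanishes for a single arm of unit variance. Since $|J|\le1$ and $|\nabla f|\le1$,
\begin{equation}\label{eq:eta}
0\le\eta\le2,\qquad |\xi|^2\le2\eta,\qquad \xi\cdot\nabla f\ge-\eta .
\end{equation}
In the main proof, deficit at moderate values of $F$ lowers the crossing probability, while deficit near the boundary may raise it. Part (ii) of the next lemma allows us to compare the two.

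\begin{lemma}[Monotone deficit]\label{lem:deficit}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $F$ has no atoms in $(0,\infty)$, and $\E\psi(F)\le2\E\psi(Y)$ for every nondecreasing $\psi\ge0$.
\item There is a nonincreasing $\omega:(0,\infty)\to[0,\infty)$ such that, for measurable $\psi\ge0$,
\[
\E[\eta\,\psi(F)\1\{F>0\}]=\int_0^\infty\psi(y)\,\omega(y)\varphi(y)\,dy .
\]
\item For bounded $v\in H^1$, we have $\|(1+F_+)(v-\E v)\|\le4\|\nabla v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the map of (G1) for $F$. Jensen's inequality gives $T(0)\le\E T(Y)=0$, as in \cite{kwapien}. Hence $T(x)\le x_+$, and $\E\psi(F)\le\E\psi(Y_+)\le2\E\psi(Y)$. On $(0,\infty)$ the inverse $z=T^{-1}$ is positive, increasing and concave. There $F$ has the density $\mathfrak p=\varphi(z)z'$. This proves (i).

For (ii), put $Q(y)=\E[F\1\{F>y\}]$. Let $\psi$ be continuous with compact support in $(0,\infty)$, and apply \eqref{eq:stein} to $v=\int_0^F\psi$. This gives $\E[(J\cdot\nabla f)\psi(F)]=\int\psi Q$. The stated identity therefore holds with $\omega=(\mathfrak p-Q)/\varphi$, and $\omega\ge0$ almost everywhere.

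Because $z$ is concave, $\mathfrak p'\le-zz'\mathfrak p$ in the sense of distributions. Also $Q'=-y\mathfrak p$. Since $T$ is convex and $T(0)\le0$, the ratio $T(x)/x$ is nondecreasing for $x>0$. Consequently
\[
Q(y)=\int_z^\infty T(x)\varphi(x)\,dx\ge\frac yz\int_z^\infty x\varphi(x)\,dx=\frac{y}{zz'}\,\mathfrak p(y).
\]
Combining these three facts,
\[
\varphi\,\omega'=(\mathfrak p-Q)'+y(\mathfrak p-Q)\le y\,\mathfrak p\left(2-\frac{zz'}{y}-\frac{y}{zz'}\right)\le0 .
\]
Thus $\omega$ has a nonincreasing version.

For (iii), let $v_0=v-\E v$ and let $F_N$ be $F$ truncated to $[-N,N]$. By \eqref{eq:stein} and (G3),
\[
\|F_Nv_0\|^2\le\E[F\,F_Nv_0^2]=\E[J\cdot\nabla(F_Nv_0^2)]\le\|\nabla v\|^2+2\|F_Nv_0\|\,\|\nabla v\| .
\]
So $\|F_Nv_0\|\le(1+\sqrt2)\|\nabla v\|$. Let $N\to\infty$ and add $\|v_0\|\le\|\nabla v\|$.
\end{proof}

\subsection{One-arm crossing probabilities}
Call $b$ \emph{regular} if it is smooth and concave on $(0,\infty)$ and $b(t)\ge c(1+t)$ for some $c>0$. A positive concave function on $(0,\infty)$ is nondecreasing. If $b$ is regular, so is its time inversion $tb(1/t)$.

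Fix a regular $b$ and change time by $t=e^{2u}$. Then $Y_u=e^{-u}B_{e^{2u}}$ is a stationary, reversible Ornstein--Uhlenbeck process, and the boundary becomes $r(u)=e^{-u}b(e^{2u})$. In this subsection, $\alpha$ is the probability that $Y_u\ge r(u)$ for some $u\in\R$. Define the future and past crossing probabilities
\begin{align*}
h_+(u,y)&:=\Pr\{Y_v\ge r(v)\text{ for some }v\ge u\mid Y_u=y\},\\
h_-(u,y)&:=\Pr\{Y_v\ge r(v)\text{ for some }v\le u\mid Y_u=y\}.
\end{align*}
Both equal $1$ for $y\ge r(u)$. Primes denote $y$-derivatives on $\{y<r(u)\}$, and these derivatives are set to zero elsewhere. Put
\[
y^*:=y+\frac1{1+y_+},\qquad \theta_\kappa:=\frac{\varphi(z_\kappa)}{z_\kappa}\quad(0<\kappa<1/2).
\]
Note that $\theta_\kappa\to0$ as $\kappa\to0$.

\begin{lemma}[One-arm estimates]\label{lem:one}
There is a universal constant $C_0$ such that $h=h_\pm$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
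\item $h$ is smooth on $\{y\le r(u)\}$, and below the boundary
\begin{equation}\label{eq:pde}
\pm\partial_uh+h''-yh'=0,\qquad h'\ge0,\qquad h''\ge0 .
\end{equation}
The functions $h'$, $yh'$ and $h''$ are bounded when $u$ ranges over a compact set.
\item $\E h(u,Y)\le\alpha$. For each $y$, $h_\pm(u,y)$ tends to $\alpha$ as $u\to\mp\infty$ and to $0$ as $u\to\pm\infty$.
\item If $h(u,y^*)\le\kappa<1/2$, then $h''\le C_0\kappa(1+y_+)^2$ and $(h')^2\le\theta_\kappa h''$ at $(u,y)$.
\item We have
\[
\int_\R h'(u,r(u)-)\,\varphi(r(u))\,du=\alpha,\qquad \iint(h')^2\varphi\,dy\,du\le\alpha,
\]
and, for $y<\inf r$,
\[
\varphi(y)\int_\R h''(u,y)\,du=\alpha\{\varphi(y)+y\Phi(y)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Time inversion exchanges $h_+$ and $h_-$, so it is enough to treat $h_+$. We have $h_+(u,y)=\mathsf h(e^{2u},e^uy)$, where
\[
\mathsf h(t,x)=\Pr\{x+B_s\ge b(t+s)\text{ for some }s\ge0\}.
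\]
Below the boundary, $\partial_t\mathsf h+\frac12\partial_x^2\mathsf h=0$. The boundary is smooth and the boundary value is constant, so $\mathsf h$ is smooth up to the boundary \cite{friedman}. It is nondecreasing in $x$. It is nonincreasing in $t$ because $b$ is nondecreasing, and therefore $\partial_x^2\mathsf h\ge0$. This proves \eqref{eq:pde}.

If $x+\ell\le b(t)$, the rectangle $[t,t+\ell^2]\times[x-\ell,x+\ell]$ lies on or below the boundary. On it, $0\le\mathsf h\le\mathsf h(t,x+\ell)$. The interior derivative estimate for the heat equation gives, after rescaling,
\begin{equation}\label{eq:interior}
h''(u,y)\le C_0\ell^{-2}h(u,y+\ell)\qquad\text{for }0<\ell\le r(u)-y .
\end{equation}
Convexity gives $h'\le1/(r(u)-y)$. These two bounds and smoothness near the boundary complete (a). Taking $\ell=y^*-y$ in \eqref{eq:interior} gives the first claim of (c). For the second, write $h=\bar\Phi(\zeta)$. By (G1), $\zeta$ is concave in $y$, so
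\[
h''\ge\zeta\varphi(\zeta)(\zeta')^2=\frac{\zeta}{\varphi(\zeta)}\,(h')^2 .
\]
The claim follows because $\zeta\ge z_\kappa$.

The inequality in (b) is immediate from the definition. The limit at $+\infty$ follows from $b(t)\ge ct$. The limit at $-\infty$ is the continuity of $\mathsf h$ at $(0,0)$. This follows from the Markov property at a small fixed time, since $b\ge c$ makes an earlier crossing unlikely.

For (d), write \eqref{eq:pde} as $\varphi\,\partial_uh=-(\varphi h')'$. Then
\begin{gather*}
\frac d{du}\int_\R h\varphi=-h'(u,r(u)-)\varphi(r(u)),\qquad
\frac d{du}\int_\R(1-h)^2\varphi=2\int_\R(h')^2\varphi,\\
\frac d{du}\int_{-\infty}^yh\varphi=-h'(u,y)\varphi(y)\qquad(y<\inf r).
\end{gather*}
Integrate over $u$ and use (b). The first two identities give the first two claims. The third gives $\varphi(y)\int h'\,du=\alpha\Phi(y)$. Finally, \eqref{eq:pde} gives $\int h''\,du=y\int h'\,du+\alpha$.
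\end{proof}

Let $H:=h_++h_-$. For $0<\kappa<1/2$, define the zone near the boundary by
\[
\cN:=\{(u,y):y<r(u),\ H(u,y^*)>\kappa\}.
\]
The total cost of this zone is a bounded multiple of $\alpha$, whatever the shape of the regular boundary.

\begin{lemma}[Cost of the near zone]\label{lem:near}
Let $R\ge2$ and $\alpha\le\kappa\bar\Phi(R+1)/4$. Then $\inf r\ge R+1$, $\cN\subset\{y>R\}$, and
\[
\iint_{\cN}\left\{\tfrac54H''+(H')^2\right\}\varphi\,dy\,du\le\frac{70\alpha}{\kappa}.
\]
\end{lemma}

\begin{proof}
Monotonicity and Lemma~\ref{lem:one}(b) give $H(u,y)\le2\alpha/\bar\Phi(y)$. So $H\le\kappa/2$ for $y\le R+1$, which proves the first two claims. The cutoff
\[
\chi(u,y):=\min\left\{1,\bigl(2H(u,y^*)/\kappa-1\bigr)_+\right\}
\]
vanishes for $y\le R$. It equals $1$ on $\cN$ and for $y\ge r(u)$. For $y\ge R$ we have $0<dy^*/dy\le1$ and $\varphi(y)\le e\,\varphi(y^*)$. Lemma~\ref{lem:one}(d) and a change of variables give
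\[
\iint(H')^2\varphi\le4\alpha,\qquad \iint(\chi')^2\varphi\le16e\alpha/\kappa^2 .
\]
For fixed $u$, integration by parts gives $\int y^2\chi^2\varphi=\int(\chi^2+2y\chi\chi')\varphi$. Since $\chi^2\le y^2\chi^2/4$, it follows that $\|y\chi\|\le3\|\chi'\|$. A second integration by parts gives
\begin{align*}
\int_{-\infty}^{r(u)}\chi H''\varphi
&=H'(u,r(u)-)\varphi(r(u))+\int H'(y\chi-\chi')\varphi\\
&\le H'(u,r(u)-)\varphi(r(u))+4\|H'\|\,\|\chi'\|.
\end{align*}
Integrating over $u$ and applying Cauchy--Schwarz,
\[
\iint_{\cN}H''\varphi\le2\alpha+32\sqrt e\,\alpha/\kappa\le54\alpha/\kappa .
\]
The result follows because $4\alpha\le2\alpha/\kappa$.
\end{proof}

\section{From the fixed-look charge to an anytime boundary}\label{sec:main}

\subsection{The sequential Borell--TIS inequality}
The proof inserts the one-arm solutions into the equation for the multi-arm survival probability. An energy estimate makes every resulting error linear in the deficit $\eta$. Levels in $(0,R)$ then contribute a gain of order $\alpha R^2$, and levels above $R$ contribute a loss of order $\alpha$. By Lemma~\ref{lem:deficit}(ii), the gain carries at least as much weight as the loss.

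\begin{theorem}[Sequential Borell--TIS inequality at small levels]\label{thm:main}
There is a universal constant $\alpha_0>0$ with the following property. Let $W$ be a standard Brownian motion in $\R^d$, and let $f:\R^d\to\R$ be convex and $\sigma$-Lipschitz. Let $b:(0,\infty)\to(0,\infty)$ be concave with $\alpha(b)\le\alpha_0$. Then
\[
\Pr\left\{\sqrt t\,\bigl[f(W_t/\sqrt t)-\E f(W_1)\bigr]>\sigma b(t)\text{ for some }t>0\right\}\le\alpha(b).
\]
In particular, $f(x)=\max_ka_k\cdot x$ gives \eqref{eq:main} for every $K$ and $\Sigma$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $f$ nonconstant. Fix $\kappa\in(0,1/2)$ so small that
\begin{equation}\label{eq:kappa}
128\,C_0\kappa\le1,\qquad \tfrac32\kappa+2\theta_\kappa\le\tfrac18 .
\end{equation}
Set $R=24/\sqrt\kappa$ and $\alpha_0=\kappa\bar\Phi(R+1)/4$.

\medskip\noindent\emph{Step 1: two reductions.}
Let $\phi_n$ be a smooth probability density supported in $[1/n,2/n]$, and put
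\[
b_n(t)=\int b(t+s)\phi_n(s)\,ds+\frac{1+t}n .
\]
Then $b_n$ is regular, $b_n>b$, and $b_n\to b$ pointwise. The probability that $B$ reaches $b_n$ is at most $\alpha(b)$. By Fatou's lemma, it suffices to treat a regular boundary, with $\alpha\le\alpha_0$ defined as in Section~\ref{sec:prelim}. Writing $Z_u=e^{-u}W_{e^{2u}}$, we must show that
\[
p:=\Pr\{F(Z_u)>r(u)\text{ for some }u\in\R\}\le\alpha .
\]

We may also assume $p\le\kappa$. To see this, let $\mathcal M=\sup_uF(Z_u)/r(u)$. Jensen's inequality gives $F(0)\le0$, so $F(x)\le|x|$ and
\[
\mathcal M\le\sup_{t>0}\frac{|W_t|}{c(1+t)}.
\]
The right side is finite almost surely, and it lies below any positive number with positive probability. By (G1), the distribution function of $\mathcal M$ is therefore continuous on $(0,\infty)$. The crossing probability for $\lambda f$ is $p(\lambda)=\Pr\{\mathcal M>1/\lambda\}$. It is continuous on $(0,1]$ and tends to $0$ with $\lambda$. Suppose we prove, for every admissible $f$, that $p\le\kappa$ implies $p\le\alpha$. Then $p(\lambda)$ never enters $(\alpha,\kappa]$, and so $p(1)\le\alpha$.

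\medskip\noindent\emph{Step 2: the survival probability.}
Define
\[
g(u,x):=\Pr\{F(Z_v)\le r(v)\text{ for all }v\le u\mid Z_u=x\}.
\]
By Lemma~\ref{lem:deficit}(i), $g$ vanishes almost everywhere on $\{F\ge r(u)\}$. Its mean is nonincreasing in $u$ and tends to $1-p$ at $+\infty$. The mean tends to $1$ at $-\infty$, because $F(x)\le|x|$ and $b\ge c$.

For $u_0<u_1$ we have $g\in L^2([u_0,u_1];H^1)$ and
\begin{align}
\tfrac12\|g\|^2\Big|_{u_0}^{u_1}&\le-\int_{u_0}^{u_1}\|\nabla g\|^2\,du,\label{eq:energy}\\
\langle g,v\rangle\Big|_{u_0}^{u_1}&=\int_{u_0}^{u_1}\bigl\{\langle g,\partial_uv\rangle-\langle\nabla g,\nabla v\rangle\bigr\}\,du.\label{eq:weak}
\end{align}
Here $v(u,x)$ is any bounded Lipschitz function that vanishes on $\{F\ge r(u)\}$. To justify these formulas, put $V(u,x)=\min\{1,(F(x)-r(u))_+\}$ and
\[
g_N(u,x)=\E\left[\exp\left\{-N\int_{-\infty}^uV(s,Z_s)\,ds\right\}\,\middle|\,Z_u=x\right].
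\]
By reversibility and the Feynman--Kac formula, $\partial_ug_N=\Delta g_N-x\cdot\nabla g_N-NVg_N$. Testing with $g_N$ gives \eqref{eq:energy} for $g_N$. Testing with $v$ gives \eqref{eq:weak} for $g_N$, since $Vv=0$. Path continuity gives $g_N\downarrow g$. The gradients are bounded in $L^2$ and so converge weakly. Both formulas therefore pass to the limit.

\medskip\noindent\emph{Step 3: the one-arm solutions as test functions.}
From now on, $h_\pm$, $H$ and their derivatives are evaluated at $(u,F(x))$. Put $s_\pm=1-h_\pm$. By Lemma~\ref{lem:one}(a), these functions are admissible in \eqref{eq:weak}, and
\[
\nabla s_\pm=-h_\pm'\nabla f,\qquad \pm\partial_us_\pm=h_\pm''-Fh_\pm' .
\]
Fix $u$, and let $v\in H^1$ be bounded and vanish on $\{F\ge r(u)\}$. Extend $h_\pm'$ smoothly past $r(u)$; the extension has no effect, because $v$ and $\nabla v$ vanish almost everywhere on that set. Applying \eqref{eq:stein} to $h_\pm'v$ gives
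\[
\E[Fh_\pm'v]=\E[(1-\eta)h_\pm''v]+\E[h_\pm'J\cdot\nabla v].
\]
Therefore
\begin{equation}\label{eq:Lambda}
\pm\langle\partial_us_\pm,v\rangle-\langle\nabla s_\pm,\nabla v\rangle
=\Lambda_\pm(v):=\E[\eta h_\pm''v]-\E[h_\pm'\,\xi\cdot\nabla v].
\end{equation}

Let $w=g-s_-$, so that $|w|\le1$. With all integrals taken over $[u_0,u_1]$, equations \eqref{eq:weak} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:two}
\langle g,s_+\rangle\Big|_{u_0}^{u_1}=\int\Lambda_+(g),\qquad
\langle s_+,s_-\rangle\Big|_{u_0}^{u_1}=\int\{\Lambda_+(s_-)-\Lambda_-(s_+)\}.
\end{equation}
Next expand $\frac12\|w\|^2=\frac12\|g\|^2-\langle g,s_-\rangle+\frac12\|s_-\|^2$. By \eqref{eq:energy}, \eqref{eq:weak} and \eqref{eq:Lambda},
\begin{equation}\label{eq:w}
\tfrac12\|w\|^2\Big|_{u_0}^{u_1}
\le\int\{-\langle\nabla g,\nabla w\rangle-\langle w,\partial_us_-\rangle\}
=\int\{\Lambda_-(w)-\|\nabla w\|^2\}.
\end{equation}
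Define
\[
\Theta(u):=\langle g,s_+\rangle-\tfrac12\langle s_+,s_-\rangle-\tfrac12\|w\|^2 .
\]
By \eqref{eq:two} and \eqref{eq:w}, $\Theta(u_1)-\Theta(u_0)\ge\int I(u)\,du$, where
\[
I:=\tfrac12\{\Lambda_+(s_-)+\Lambda_-(s_+)\}+\Lambda_+(w)-\Lambda_-(w)+\|\nabla w\|^2 .
\]
Lemma~\ref{lem:one}(b) and bounded convergence show that $\Theta\to(1-\alpha)/2$ at $-\infty$. They also show that $\limsup\Theta\le1-p-(1-\alpha)/2$ at $+\infty$. Hence
\begin{equation}\label{eq:balance}
\alpha-p\ge\limsup_{n\to\infty}\int_{-n}^nI(u)\,du .
\end{equation}

\medskip\noindent\emph{Step 4: a bound linear in the deficit.}
By \eqref{eq:eta} and $h_\pm'\ge0$,
\begin{align*}
\Lambda_\pm(s_\mp)&\ge\E[\eta(s_\mp h_\pm''-h_+'h_-')],\\
\Lambda_+(w)-\Lambda_-(w)&\ge-\E[\eta H''|w|]-\E[\eta(h_+'-h_-')^2]-\tfrac12\|\nabla w\|^2 .
\end{align*}
Since $h_+'h_-'+(h_+'-h_-')^2\le(H')^2$, we obtain
\begin{equation}\label{eq:I}
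I\ge\E[\eta D]+\tfrac12\|\nabla w\|^2,\qquad
D:=\tfrac12(s_-h_+''+s_+h_-'')-|w|H''-(H')^2 .
\end{equation}
Where $F\ge r(u)$, we have $D=H''=0$. Where $(u,F)\in\cN$, we use only
\[
D\ge-H''-(H')^2=\tfrac14H''-\left\{\tfrac54H''+(H')^2\right\}.
\]

At the remaining points, $H(u,F^*)\le\kappa$. There $s_\pm\ge1-\kappa$, and Lemma~\ref{lem:one}(c) gives $(H')^2\le2\theta_\kappa H''$. Adding \eqref{eq:interior} for $h_+$ and $h_-$ gives $H''\le C_0\kappa(1+F_+)^2$.

Now $\E w=\E h_--(1-\E g)$ is a difference of two nonnegative numbers. The first is at most $2\alpha$ by Lemmas~\ref{lem:deficit}(i) and \ref{lem:one}(b), and the second is at most $p$. Thus $|\E w|\le\kappa$. With $w_0=w-\E w$, it follows that $|w|\le\kappa+\frac18+2w_0^2$. At these points, \eqref{eq:kappa} yields
\[
D\ge\left(\frac{1-\kappa}2-\kappa-\frac18-2\theta_\kappa\right)H''-2w_0^2H''
\ge\tfrac14H''-2C_0\kappa(1+F_+)^2w_0^2 .
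\]
By $\eta\le2$, Lemma~\ref{lem:deficit}(iii) and \eqref{eq:kappa},
\[
2C_0\kappa\,\E[\eta(1+F_+)^2w_0^2]\le64\,C_0\kappa\|\nabla w\|^2\le\tfrac12\|\nabla w\|^2 .
\]
The energy term in \eqref{eq:I} absorbs this error. We are left with
\begin{equation}\label{eq:final}
I(u)\ge\tfrac14\E[\eta H'']-\E\left[\eta\,\1\{(u,F)\in\cN\}\left\{\tfrac54H''+(H')^2\right\}\right].
\end{equation}

\medskip\noindent\emph{Step 5: the gain exceeds the loss.}
In the first term of \eqref{eq:final}, keep only the levels $0<F<R$. Since $R<\inf r$, Lemmas~\ref{lem:deficit}(ii) and \ref{lem:one}(d) give
\[
\int_\R\E[\eta H'']\,du\ge\omega(R)\int_0^R2\alpha\,y\,\Phi(y)\,dy\ge\omega(R)\,\frac{\alpha R^2}2 .
\]
The second term involves only levels above $R$, where $\omega\le\omega(R)$. By Lemma~\ref{lem:near}, its integral over $u$ is at most $70\,\omega(R)\alpha/\kappa$. Substituting in \eqref{eq:balance},
\[
\alpha-p\ge\omega(R)\,\alpha\left(\frac{R^2}8-\frac{70}\kappa\right)=\frac{2\omega(R)\alpha}{\kappa}\ge0 .\qedhere
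\]
\end{proof}

For a straight line, the theorem gives
\[
\Pr\{M_t-\E M_t>a+\lambda\sigma^2t/2\text{ for some }t>0\}\le e^{-\lambda a}
\]
whenever $a,\lambda>0$ and $e^{-\lambda a}\le\alpha_0$. At such levels, the classical bound $\exp\{-x^2/(2\sigma^2t)\}$ for a deviation $x$ at one time $t$ extends to an entire line through that point.

\subsection{Sharpness}
The next proposition shows that no smaller boundary can be justified from $m$ and $\sigma$ alone. It also shows that the level has to be restricted.

\begin{proposition}[Tightness, and failure at large levels]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For every $m>0$ there is a sequence of shared-control designs with $\sigma=1$ and $\E M_1=m$ such that, for every continuous $b$,
\[
\liminf_{K\to\infty}\Pr\{M_t>m\sqrt t+b(t)\text{ for some }t\}\ge\alpha(b).
\]
\item Inequality \eqref{eq:main} fails for some two-contrast design and some positive linear $b$.
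\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $B,B^1,\ldots,B^K$ be independent Brownian motions, and put $\gamma=m/\E\max_kB^k_1$. Then $\gamma\to0$. For large $K$, set $S_{t,k}=\gamma B^k_t+\sqrt{1-\gamma^2}\,B_t$. By (G3), the variance of $\gamma\max_kB^k_t$ is at most $\gamma^2t$. So $M_t-m\sqrt t\to B_t$ in probability for each $t$. The lower limit is therefore at least the probability that $B$ exceeds $b$ on any given finite set. Let these sets increase to the positive rationals.

(ii) Take $S_{t,1}=B_t=-S_{t,2}$, so that $M_t=|B_t|$ and $m=\sqrt{2/\pi}<0.8$. For $b(t)=a(1+t)$, one arm avoids the boundary with probability $1-e^{-2a^2}$. On the interval $100a^2\le t\le(100a^2)^{-1}$ we have $b(t)\le0.2\sqrt t$. If $M_t$ never exceeds $m\sqrt t+b(t)$, then $|Y_u|<1$ on a $u$-interval of length $\ell=\log\{1/(100a^2)\}$. The principal Dirichlet eigenfunction on $(-1,1)$ is $1-y^2$, with eigenvalue $2$. So this event has probability at most $e^{-2\ell}=10^4a^4$. For small $a$, that is less than $1-e^{-2a^2}$.
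\end{proof}

\section{Conventional levels and arbitrary look schedules}\label{sec:all}

For $0<\alpha<1/2$, let $\zeta_\alpha$ be the unique solution of $\E[Y\mid Y>\zeta_\alpha]=z_\alpha$. Define
\[
\varepsilon_\alpha:=\frac{\varphi(z_\alpha)-\alpha z_\alpha}{\bar\Phi(\zeta_\alpha)} .
\]
At $\alpha=0.05$ we have $\zeta_\alpha\approx1.148$ and $\varepsilon_\alpha\approx0.166$.

The next proof refines the Chevet--Gordon comparison \cite{chevet,gordon}, using the soft-maximum interpolation of \cite{chatterjee}. The new step is to reveal the auxiliary dose noise gradually while subtracting the conditional mean of its maximum. The fluctuation of that maximum then drops out.

\begin{theorem}[An explicit surcharge]\label{thm:all}
Let $\mathcal T\subset(0,\infty)$ be countable, let $b:\mathcal T\to\R$, and let $0<\alpha<1/2$. If $\Pr\{B_t>b(t)\text{ for some }t\in\mathcal T\}\le\alpha$, then for every $K$ and $\Sigma$,
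\[
\Pr\{M_t>(m+\sigma\varepsilon_\alpha)\sqrt t+\sigma b(t)\text{ for some }t\in\mathcal T\}\le\alpha .
\]
\end{theorem}

\begin{proof}
We may take $\sigma=1$ and $\mathcal T=\{t_1,\ldots,t_n\}$. Let $B$ be independent of $W$, and put
\[
r_j=\frac{b(t_j)}{\sqrt{t_j}},\qquad \Xi_{kj}=\frac{S_{t_j,k}}{\sqrt{t_j}},\qquad \Upsilon_{kj}=\frac{B_{t_j}}{\sqrt{t_j}} .
\]
Let $C_{jj'}$ be the correlation of $B_{t_j}$ and $B_{t_{j'}}$. Define $\Psi=\max_{k,j}(\Xi_{kj}-m-r_j)$ and $\Psi_1=\max_{k,j}(\Upsilon_{kj}-r_j)$. We first prove that
\begin{equation}\label{eq:icx}
\E\Psi_+\le\E(\Psi_1)_+ .
\end{equation}

Let $G$ be another Brownian motion in $\R^d$, and let $f(x)=\max_ka_k\cdot x$. The martingales
\[
N_{s,kj}:=a_k\cdot G_s-\E[f(G_1)\mid G_s],\qquad0\le s\le1,
\]
start at $-m$ and satisfy $\max_kN_{1,kj}=0$. Their differentials are $(a_k-\nu_s)\cdot dG_s$, where $\nu_s=\E[\nabla f(G_1)\mid G_s]$. For $\beta>0$, set
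\[
L(x)=\beta^{-1}\log\Bigl(1+\sum_{k,j}e^{\beta(x_{kj}-r_j)}\Bigr),\qquad
L_s(x)=\E L(x+\sqrt{1-s}\,\Xi+\sqrt s\,\Upsilon).
\]
By Gaussian interpolation and It\^o's formula, $L_s(N_s)$ has drift $\frac12\sum_{i,i'}\Gamma_{ii'}\partial_{ii'}L_s(N_s)$. For $i=(k,j)$ and $i'=(l,j')$, the coefficient is
\[
\Gamma_{ii'}=(1-a_k\cdot a_l)C_{jj'}+(a_k-\nu_s)\cdot(a_l-\nu_s).
\]
Thus $\Gamma_{ii}\ge0$, and
\[
\Gamma_{ii}+\Gamma_{i'i'}-2\Gamma_{ii'}=2(1-a_k\cdot a_l)(1-C_{jj'})\ge0 .
\]
Add an index $0$ for the constant term in $L$, with $\Gamma_{0i}=\Gamma_{i0}=\Gamma_{00}=0$. If $p_i$ are the soft-maximum weights, then
\[
\sum_{i,i'}\Gamma_{ii'}\partial_{ii'}L=\frac\beta2\sum_{i,i'}p_ip_{i'}(\Gamma_{ii}+\Gamma_{i'i'}-2\Gamma_{ii'})\ge0 .
\]
All the derivatives involved are bounded, so $L_0(N_0)\le\E L_1(N_1)$. Letting $\beta\to\infty$ proves \eqref{eq:icx}.

Let $T$ and $T_1$ be the maps of (G1) for $\Psi$ and $\Psi_1$. The hypothesis gives $T_1(z_\alpha)\le0$, and hence $T_1(y)\le(y-z_\alpha)_+$. Jensen's inequality and \eqref{eq:icx} now give
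\[
T(z_\alpha)\le\E[T(Y)\mid Y>\zeta_\alpha]\le\frac{\E\Psi_+}{\bar\Phi(\zeta_\alpha)}\le\frac{\E(Y-z_\alpha)_+}{\bar\Phi(\zeta_\alpha)}=\varepsilon_\alpha .
\]
Therefore $\Pr\{\Psi>\varepsilon_\alpha\}\le\alpha$.
\end{proof}

\section{Anytime lower confidence sequences for all doses}\label{sec:cs}

\subsection{The GO rule with a prepaid charge}
Let $\pi_\rho$ be the half-normal law with precision $\rho$. The boundary $q_\alpha(v;\rho)$ in \eqref{eq:source} is the solution $x$ of $\int e^{\lambda x-\lambda^2v/2}\pi_\rho(d\lambda)=1/\alpha$.

\begin{corollary}[Simultaneous floors]\label{cor:go}
Let $0<\alpha<1/2$ and $\rho>0$. Put $\varepsilon=0$ if $\alpha\le\alpha_0$, and $\varepsilon=\varepsilon_\alpha$ otherwise. In the Gaussian model of Section~\ref{sec:intro}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:go}
\boxed{\quad
\delta_k\ge\widehat\delta_{t,k}-\frac{m+\sigma\varepsilon}{\sqrt t}-\frac{q_\alpha(\sigma^2t;\rho)}t
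\quad\text{for all }k\text{ and all }t=1,2,\ldots\quad}
\end{equation}
This remains true if $m$ and $\sigma$ are replaced by prespecified upper bounds. It also holds for countably many contrasts with $m$ and $\sigma$ finite.
\end{corollary}

\begin{proof}
The mixture is jointly convex in $(v,x)$ and increasing in $x$. Hence $b(t)=q_\alpha(\sigma^2t;\rho)/\sigma$ is concave. It is positive, and $\alpha(b)\le\alpha$ by Ville's inequality. Apply Theorem~\ref{thm:main} or Theorem~\ref{thm:all}. Both proofs use $\sigma$ only as an upper bound for the $|a_k|$, and raising $m$ only widens the bound. For a countable family, take the increasing union of the failure events over finite subfamilies.
\end{proof}

The trial may declare GO as soon as one of the floors in \eqref{eq:go} exceeds $\delta_0$. This is rule \eqref{eq:source} with $A_t$ replaced by $(m+\sigma\varepsilon)\sqrt t$. Because the floors are simultaneous, the dose can be named with strong familywise error control. The other doses may be continued or dropped for any reason.

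\subsection{Using the full fixed-look distribution}
Rule \eqref{eq:go} uses only $m$ and $\sigma$. It suits large or strongly correlated families, such as the contrasts generated by a dose-response model. With a few weakly correlated doses it can be wider than Bonferroni's bound. If $\Sigma$ is known, the fixed-look correction can instead be carried over as a multiplicative factor.

Assume $\sigma_k^2:=\Sigma_{kk}>0$ for all $k$, and let $U_{t,k}=S_{t,k}/(\sigma_k\sqrt t)$. Define
\[
\Keff(c):=\frac{\Pr\{\max_kU_{1,k}>c\}}{\bar\Phi(c)}\in[1,K].
\]
This is the ratio of the Dunnett-adjusted $p$-value to the raw $p$-value. For a probability measure $\pi$ on $(0,\infty)$, put $\mathcal E(t,c)=\int e^{\lambda c\sqrt t-\lambda^2t/2}\pi(d\lambda)$. The armwise union rule uses the threshold at which $\mathcal E(t,c)=K/\alpha$.

\begin{theorem}[Anytime Dunnett rule]\label{thm:dunnett}
Let $c_1,c_2,\ldots$ be real numbers, and let $\tau$ be the first integer $t\ge1$ with $B_t>c_t\sqrt t$. Then
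\begin{equation}\label{eq:product}
\Pr\{\max_kU_{t,k}>c_t\text{ for some integer }t\ge1\}\le\sum_{t\ge1}\Keff(c_t)\Pr\{\tau=t\}.
\end{equation}
For $0<\alpha<1$, the right side is at most $\alpha$ when $c_t$ is the smallest solution of
\[
\boxed{\quad\mathcal E(t,c_t)=\Keff(c_t)/\alpha.\quad}
\]
If $K\ge2$ and $\Sigma$ is nonsingular, this $c_t$ is strictly below the union threshold for every $t$.
\end{theorem}

\begin{proof}
Merge contrasts that have correlation one, and let $\varrho_{kl}$ denote the remaining correlations. The density of $\max_kU_{t,k}$ is $\mathcal G\varphi$, where
\[
\mathcal G(x)=\sum_k\Pr\{U_{1,l}-\varrho_{kl}U_{1,k}\le(1-\varrho_{kl})x\text{ for all }l\}.
\]
The function $\mathcal G$ is nondecreasing; see also \cite{cck}. Put
\[
\mathcal S_t(x)=\Pr\{B_s\le c_s\sqrt s\text{ for }s=1,\ldots,t-1\mid B_t=x\sqrt t\}.
\]
The bridge representation shows that $\mathcal S_t$ is nonincreasing.

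If the first crossing by any contrast occurs at $t$, then the leader at $t$ has not crossed earlier. The bridge of each contrast on $[0,t]$ is independent of the whole vector $U_t$. So a first crossing at $t$ has probability at most
\[
\int_{c_t}^\infty\mathcal G\,\mathcal S_t\,\varphi
\le\frac1{\bar\Phi(c_t)}\int_{c_t}^\infty\mathcal G\varphi\int_{c_t}^\infty\mathcal S_t\varphi
=\Keff(c_t)\Pr\{\tau=t\}.
\]
The middle step is Chebyshev's inequality for oppositely monotone functions. Summing over $t$ proves \eqref{eq:product}.

The function $\mathcal E(t,\cdot)$ increases continuously from $0$ to $\infty$, and $\Keff$ is continuous with values in $[1,K]$. The smallest solution therefore exists. For this choice, the sum in \eqref{eq:product} is at most
\[
\alpha\,\E[\mathcal E(\tau,B_\tau/\sqrt\tau)\1\{\tau<\infty\}]\le\alpha,
\]
by optional stopping. Finally, if $K\ge2$ and $\Sigma$ is nonsingular, two contrasts exceed any level together with positive probability. Then $\Keff<K$, which gives the strict comparison.
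\end{proof}

The corresponding simultaneous floors are $\widehat\delta_{t,k}-\sigma_kc_t/\sqrt t$. Computing them requires only the fixed-sample Dunnett distribution.

\section{Limitations and extensions}\label{sec:limits}

\paragraph{The range of levels.}
The proof of Theorem~\ref{thm:main} gives an extremely small $\alpha_0$. We have not proved that \eqref{eq:main} holds at $\alpha=0.05$. There our additive guarantee needs the surcharge of Theorem~\ref{thm:all}. The best value of $\alpha_0$ is open.

\paragraph{Convexity and concavity.}
Convexity of $f$ gives the monotone deficit, and concavity of $b$ gives $h_\pm''\ge0$. We make no claim of an exact comparison for lower tails, nonconvex statistics or general discrete schedules.

\paragraph{Outcome model.}
All results assume synchronized Gaussian updates with a constant covariance that is known or, for Corollary~\ref{cor:go}, bounded in advance. Binary outcomes and estimated variances are not covered.

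\paragraph{Separated doses.}
The prepaid charge does not shrink when one dose pulls ahead. The ledger $A_t$ stays bounded when there is a unique best dose \cite{source}. For a purely global decision, rule \eqref{eq:source} can therefore stop sooner.

\section{Conclusion}

For concave boundaries at sufficiently small levels, a centered Gaussian maximum is no more likely to cross than a single arm. The fixed-sample winner's curse and the one-arm monitoring margin can then simply be added, for any number of doses and any correlation. At every level below $1/2$, the same addition is valid after an explicit surcharge. With a known covariance, the fixed-sample Dunnett factor also carries over to unlimited monitoring. In each case the correction is fixed before the trial begins and covers every dose at every look.

\end{document}
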